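# Multi-Sender Persuasion: A Folk Theorem for Many Issues

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-sender persuasion, several senders who observe the same state simultaneously commit to conditionally independent signals. We determine their equilibrium payoffs when the receiver decides many independent issues and utilities add across issues. Two linear constraints are necessary: the outcome is obedient for the receiver, and each sender gets at least her full-revelation payoff. Under a regularity condition, they are also sufficient in the limit. With two or more senders, every payoff vector in this polytope is within $\epsilon$ of the payoffs of an $\epsilon$-Nash equilibrium, and polynomially many issues suffice.

For identical issues and a nondegenerate receiver, we prove a dichotomy for exact equilibria. Suppose that some obedient outcome strictly beats full revelation for all senders, and that the senders strictly agree on how to break one of the receiver's ties. Then exact equilibrium payoffs converge to the whole polytope, through equilibria that survive small perturbations of the utilities. If either condition fails, every equilibrium that survives such perturbations reveals the receiver's optimal actions, whatever the number of issues.

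## 1 Introduction

Bayesian persuasion (Kamenica & Gentzkow, 2011) studies a sender who commits to a signaling policy in order to influence a receiver. With one sender, the attainable outcomes are those whose action recommendations the receiver is willing to obey, and a linear program finds the best one.

No comparable description is known for several senders who signal simultaneously and independently. Hossain et al. (2024) show that even a best response is NP-hard to compute. They construct an equilibrium that reveals the receiver's optimal action, observe that it can be poor for the senders, and search numerically for local equilibria that Pareto dominate it. This leaves a basic question: which improvements on full revelation can competing senders sustain in a true equilibrium?

We answer this question for games made of many independent issues. Two platforms may inform a driver about a whole day of rides, or rival firms may advertise a whole catalog of products. Each sender can always reveal everything, so she must earn at least her full-revelation payoff. We prove that, under a regularity condition, this is the only constraint that competition imposes on approximate equilibria (Theorem 1). The issues need not be identical, and the senders' utilities are arbitrary. A linear program therefore describes the limiting payoffs. In particular, the senders can approach their collusive optimum whenever none of them prefers full revelation to it.

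For identical issues and a nondegenerate receiver, we then determine when the same conclusion holds for exact equilibria that are robust to small changes in the utilities. Either the payoffs of such equilibria fill the whole polytope in the limit, or all such equilibria are fully revealing. Two conditions on a single issue decide which case holds (Theorem 2).

A folk theorem needs punishments, but this game is played once and no policy can respond to another. We let the receiver's Bayesian updating carry out the punishment. All senders announce the same long list of candidate states, so no sender can withdraw information. Each also sends a privately randomized number of noisy parity checks of the true state's position in the list. On the equilibrium path, these checks are too few to matter. A deviator must shorten the list drastically to move the receiver's beliefs on many issues, and then the other senders' checks identify the state.

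### 1.1 Additional Related Work

Gentzkow & Kamenica (2017a,b) characterize pure equilibria when a sender can correlate her signal arbitrarily with the others' signals. Our folk theorem is false in that model (Section 4). Li & Norman (2018) show by example that competition can reduce information outside that framework. Ravindran & Cui (2022) characterize when zero-sum competition forces full revelation. Collina et al. (2025) give guarantees for a receiver whose utility is close to the convex hull of the senders' utilities. Teja et al. (2026) study imperfectly informed senders, and Jia et al. (2026) study sources controlled by one designer. To our knowledge, no earlier result characterizes equilibrium payoffs for conditionally independent senders with general utilities, even asymptotically.

Linking many problems is known to relax incentive constraints (Bernheim & Whinston, 1990; Jackson & Sonnenschein, 2007). The closest model to ours is the single-sender model of Le Treust & Tomala (2019). From them we take the idea of coding across issues to steer the receiver's posterior on each one. One-shot folk theorems are known when commitments can depend on other players' commitments, or on reports about them (Tennenholtz, 2004; Kalai et al., 2010; Yamashita, 2010). Our policies depend on the state alone.

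Decoding a hash from side information goes back to Slepian & Wolf (1973), and sharp transitions of this kind are studied as all-or-nothing phenomena (Reeves et al., 2019). The telescoping argument in Lemma 1, with a random number of observations, follows Montanari (2008) and Raghavendra & Tan (2012).

## 2 Model

**Preliminaries.** There are $n\ge2$ senders $1,\dots,n$ and a receiver, player $0$. Fix a finite state set $\Omega$ with $m=|\Omega|\ge2$ and a finite action set $\mathcal A$. An *issue* $G$ consists of a full-support prior $\mu$ and utilities $u_i:\Omega\times\mathcal A\to\mathbb R$ for $i=0,\dots,n$, rescaled to lie in $(0,1)$. We extend utilities linearly to beliefs $\lambda\in\Delta(\Omega)$. We write $\mathrm{BR}(\lambda)$ for the receiver's best responses and $e_\omega$ for the point mass at $\omega$. Distances between beliefs are in $\ell_1$, and distances between payoff vectors are in $\ell_\infty$.

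**Definition 1.** An issue is *$\gamma$-regular*, for $\gamma>0$, if:

- $\mu(\omega)\ge\gamma$ for all $\omega$;
- in each state $\omega$, the receiver prefers some action $a^*(\omega)$ to all others by at least $\gamma$;
- for each action $a$, there is a belief with all entries at least $\gamma$ at which the receiver prefers $a$ to all others by at least $\gamma$.

An issue is *nondegenerate* if every action is a best response to some belief, and $|\mathrm{BR}(\lambda)|\le|\mathrm{supp}\,\lambda|$ for all $\lambda$.

The last inequality is the usual nondegeneracy condition for bimatrix games. It holds for almost every $u_0$, and actions that are never optimal can be deleted. Every nondegenerate issue is $\gamma$-regular for some $\gamma$ (Lemma 5).

**Persuasion.** Issues $G_1,\dots,G_T$ define a *linked game*. Its state $x\in\Omega^T$ has prior $\mu_1\times\dots\times\mu_T$. The receiver chooses $\mathbf a\in\mathcal A^T$, and player $i$ gets
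$$u_i(x,\mathbf a)=\frac1T\sum_t u_{i,t}(x_t,a_t).$$
We write $G^T$ when all issues equal $G$. Play proceeds as in Hossain et al. (2024):

- The senders simultaneously commit to policies $\pi_i:\Omega^T\to\Delta(\mathcal S_i)$.
- The state is drawn, and signals are drawn independently given the state.
- The receiver sees the policies and signals and takes an optimal action.

Each sender may use any finite signal set $\mathcal S_i$. The receiver's tie-breaking rule is arbitrary. On each issue, his action is a best response to his marginal posterior on that issue.

**Definition 2.** A profile of policies is an *$\epsilon$-Nash equilibrium* if no sender gains more than $\epsilon$ by changing her policy. It is a *Nash equilibrium* if $\epsilon=0$. A profile in $G^T$ is a *robust equilibrium* if, for some $\eta>0$, it is a Nash equilibrium of $\tilde G^T$ under every tie-breaking rule, for every issue $\tilde G$ with the same prior and with utilities within $\eta$ of those of $G$.

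A profile is *fully revealing* if the signals always determine the optimal action $a_t^*(x_t)$ on every issue. Let $f_i$ be player $i$'s payoff in that case.

An *outcome* consists of distributions $p_t$ on $\Omega\times\mathcal A$ with state marginals $\mu_t$. It is *obedient* if
$$\sum_\omega p_t(\omega,a)\big(u_{0,t}(\omega,a)-u_{0,t}(\omega,b)\big)\ge0\qquad\text{for all }t,a,b.$$

**Definition 3.** The polytope $\mathcal F$ is the set of payoff vectors $(w_0,\dots,w_n)$ of obedient outcomes that satisfy $w_i\ge f_i$ for every sender $i$.

A linear program with $Tm|\mathcal A|$ variables optimizes over $\mathcal F$. Averaging over issues shows that $G^T$ and $G$ have the same polytope.

## 3 Theoretical Results

We first describe the device that punishes deviations. We then apply it to approximate equilibria, exact equilibria and limited signal sets.

### 3.1 The Tripwire

Fix positive integers $K$ and $R$. Let $C=\mathbb F_2^K$, $M=2^K$ and $\chi_h(c)=(-1)^{\langle h,c\rangle}$. A *noisy parity* of $c\in C$ is a pair $(h,\sigma)$, where $h\in\mathbb F_2^K$ is uniform, and $\sigma$ equals $\chi_h(c)$ with probability $2/3$ and $-\chi_h(c)$ otherwise. A *tripwire* is a list of $L$ independent noisy parities, where $L$ is uniform on $\{0,\dots,R-1\}$.

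For a belief $y\in\Delta(C)$, let $\Phi(y)=\|y\|_2^2$. This is near $0$ when $y$ is spread out, and near $1$ when $y$ is almost a point mass. The next lemma is proved in Appendix A.1.

**Lemma 1 [All or Nothing].** *Let $c$ have any distribution $y_0\in\Delta(C)$, and let $Y$ be the posterior after a tripwire.*

*(a) Always $2^{-R}y_0\le Y\le2^Ry_0$ entrywise.*

*(b) For $0<\beta\le1/2$, we have $\Pr[\beta<\Phi(Y)<1-\beta]\le72/(R\beta^2)$.*

All our equilibria have the following form. Partition $\Omega^T$ into singletons and *cells* of exactly $M$ states, and identify each cell with $C$. In the *cell profile*, every sender announces the block of the partition that contains the state. If this block is a cell, she also sends a tripwire.

Suppose that one sender follows this policy. Whatever the others do, the receiver learns the block. On a cell, let $y_0$ be the posterior given the cell and the other senders' signals. Given the state, the follower's tripwire is independent of those signals. Hence Lemma 1 describes the receiver's final belief.

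### 3.2 Approximate Equilibria

**Theorem 1 [Folk Theorem].** *There is a polynomial $P$ with the following property. Let $0<\epsilon<1$, and consider a linked game of $T\ge P(n,m,|\mathcal A|,1/\gamma,1/\epsilon)$ issues, each $\gamma$-regular. For every $w\in\mathcal F$ there is a profile that, under every tie-breaking rule, is an $\epsilon$-Nash equilibrium with payoffs within $\epsilon$ of $w$.*

*Conversely, for any $T$, every $\epsilon$-Nash equilibrium induces an obedient outcome in which each sender $i$ gets at least $f_i-\epsilon$.*

The proof (Appendix A.2) chooses cells whose states look like independent samples from the target posteriors. Every spread-out belief on such a cell yields payoffs near $w$. Every concentrated belief yields payoffs near those of full revelation. By Lemma 1, a deviator can rarely produce anything else.

### 3.3 Exact Equilibria

Consider two conditions on an issue $G$. Each can be checked by linear programming.

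- **(A)** Some obedient outcome gives every sender $i$ strictly more than $f_i$.
- **(B)** There are a belief $\nu$ and actions $a,b\in\mathrm{BR}(\nu)$ with $u_i(\nu,a)>u_i(\nu,b)$ for every sender $i$.

Condition (B) asks for agreement at a single tie, which may be unrelated to the outcome being sustained.

**Theorem 2 [Dichotomy].** *Let $G$ be nondegenerate.*

*(a) Suppose (A) and (B) hold. For every $\epsilon>0$ and all sufficiently large $T$, every point of $\mathcal F$ is within $\epsilon$ of the payoffs of a robust equilibrium of $G^T$. Hence the set of Nash equilibrium payoffs of $G^T$ converges to $\mathcal F$ in Hausdorff distance.*

*(b) Suppose (A) or (B) fails. For every $T$, every robust equilibrium of $G^T$ is fully revealing.*

The proof is in Appendix A.4. Part (a) rests on a more general statement. Say that sender $i$ has a *cliff* if there are a full-support belief $\nu_i$ and actions $a_i\ne b_i$ such that:

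- $\mathrm{BR}(\nu_i)=\{a_i,b_i\}$;
- at all beliefs near $\nu_i$, every sender weakly prefers $a_i$ to $b_i$, and sender $i$ does so strictly.

**Proposition 3 [Exact Equilibria].** *Let $G$ be $\gamma$-regular and satisfy (A), and let every sender have a cliff. Fix $w\in\mathcal F$ and $\epsilon>0$. For all sufficiently large $T$, some profile in $G^T$ is a Nash equilibrium with payoffs within $\epsilon$ of $w$, under every tie-breaking rule. If all senders' preferences at the cliffs are strict, this equilibrium can be taken to be robust.*

The new difficulty is that a deviator can change a few actions while keeping the belief spread out. The proof (Appendix A.3) therefore places a small fraction of the issues just on the favorable side of a cliff. Any spread-out belief that changes actions on the other issues pushes many more of these issues over the cliff.

Both constructions need only one sender to follow her policy. Thus even a joint deviation by $n-1$ senders benefits no sender in Proposition 3, and benefits no sender by more than $\epsilon$ in Theorem 1.

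### 3.4 Limited Signals

The erasure code behind the full-revelation equilibrium of Hossain et al. (2024) also applies here. Let $q=\lceil m^{T/(n-1)}\rceil$. Name each block by a distinct word in $\mathbb Z_q^n$ whose digits sum to zero. Sender $i$ now sends only digit $i$ and her tripwire.

Any $n-1$ digits determine the block, so the analysis of unilateral deviations is unchanged. In both constructions, $M$ and $R$ do not depend on $T$. The equilibria of Theorems 1 and 2(a) therefore need only $O(m^{T/(n-1)})$ signals per sender, with a constant independent of $T$.

## 4 Examples

**A didactic example.** Let $\Omega=\{0,1\}$ with a uniform prior, and take the following utilities before rescaling.

| | low | middle | high |
|---|---|---|---|
| Receiver | $1-\omega$ | $3/5$ | $\omega$ |
| Sender 1 | $0$ | $2/3$ | $1$ |
| Sender 2 | $0$ | $1$ | $0$ |

Full revelation gives payoffs $(1,\frac12,0)$, and no information gives $(\frac35,\frac23,1)$. So (A) holds. The tie between low and middle gives (B). By Theorem 2, robust equilibria for large $T$ can hold the receiver arbitrarily close to his no-information payoff. For $T=1$, every robust equilibrium is fully revealing (Appendix A.4).

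**Private randomization is necessary.** In the same game, suppose that a deviator can condition on the receiver's equilibrium posterior $y$. This is possible if the policies are deterministic, or if signals can be correlated arbitrarily.

Sender 2 can then draw $x'\sim y$ and also announce the unordered pair $\{x,x'\}$. The new posterior is uniform on the pair, so the receiver plays middle exactly where $x$ and $x'$ differ. On an issue where $y$ gives state $1$ probability $\lambda$, sender 2 earns $2\lambda(1-\lambda)$. This is at least the receiver's equilibrium loss $\min\{\lambda,1-\lambda,2/5\}$ on that issue.

Every such $\epsilon$-equilibrium therefore has $1-w_0\le w_2+\epsilon$, for every $T$. Yet $\mathcal F$ contains $(\frac34,\frac12,0)$, which comes from the posteriors $\frac14$ and $\frac34$.

**Advertising.** In the first advertising scenario of Hossain et al. (2024), firm $i$ has quality $\pm5$ and wants the consumer to buy from it. Fix a full-support prior and distinct taste shocks in $(-5,5)$. This issue is $\gamma$-regular for some $\gamma$.

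Modify full revelation by recommending each firm with small probability when all qualities are low. This gives (A). A tie between buying from firm $i$ and buying nothing is a cliff for firm $i$. By Proposition 3, the exact equilibrium payoffs for many independent product lines converge to $\mathcal F$.

## 5 Discussion

With many independent regular issues, competition constrains approximate equilibria only through each sender's option to reveal everything. Under (A) and (B), the same is true of exact equilibria for identical nondegenerate issues. A linear program then answers welfare questions about a class of games in which best responses are hard in general.

Three limitations remain. The linear program computes payoffs and outcomes, but we give no efficient algorithm for the policies. The number of issues needed for exact equilibria is very large, and we do not bound it. Finally, Theorem 2(b) leaves open which payoffs arise in exact equilibria that are not robust when (A) or (B) fails.

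## A Proofs

### A.1 Proof of Lemma 1

Consider one noisy parity observed at belief $y$, and let $\bar\chi=\sum_cy(c)\chi_h(c)$. Given $h$, the sign $\sigma$ has probability $(3+\sigma\bar\chi)/6$. The new belief is
$$y'(c)=y(c)\,\frac{3+\sigma\chi_h(c)}{3+\sigma\bar\chi}.$$
The ratio lies in $[1/2,2]$, which proves (a).

Summing over $\sigma$ gives
$$\mathbb E\big[(y'(c)-y(c))^2\mid h\big]=\frac{y(c)^2(\chi_h(c)-\bar\chi)^2}{9-\bar\chi^2}.$$
Since $\mathbb E_h[\chi_h(c)\chi_h(c')]=\mathbf 1[c=c']$, we have
$$\mathbb E_h(\chi_h(c)-\bar\chi)^2=\|e_c-y\|_2^2\ge\big(1-\sqrt{\Phi(y)}\big)^2\ge\tfrac14(1-\Phi(y))^2.$$
Beliefs form a martingale, so
$$\mathbb E\,\Phi(y')-\Phi(y)=\mathbb E\|y'-y\|_2^2\ge\tfrac1{36}\Phi(y)(1-\Phi(y))^2.$$
The right side is at least $\beta^2/72$ when $\beta<\Phi(y)<1-\beta$.

Let $Y_l$ be the belief after $l$ parities. Telescoping and using $0\le\Phi\le1$ gives
$$\sum_{l<R}\Pr[\beta<\Phi(Y_l)<1-\beta]\le72/\beta^2.$$
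Dividing by $R$ proves (b). ∎

### A.2 Proof of Theorem 1

For the converse, the laws of $(x_t,a_t)$ under any profile form an obedient outcome. Sender $i$ obtains $f_i$ by announcing $x$, so an $\epsilon$-Nash equilibrium gives her at least $f_i-\epsilon$.

For the main claim, we first make obedience strict.

**Lemma 2.** *Let $p$ be an obedient outcome of a $\gamma$-regular issue. Let $0<\epsilon<1$ and $r=\epsilon\gamma^2/|\mathcal A|$. There is an outcome with payoffs within $\epsilon$ of those of $p$ in which every action $a$ has positive probability, its posterior $\lambda^a$ has all entries at least $r$, and the receiver prefers $a$ to all other actions by at least $r$ at $\lambda^a$.*

*Proof.* Let $\nu^a$ be the belief for action $a$ in Definition 1. Define $p^\circ$ by placing mass $\gamma\nu^a(\omega)/|\mathcal A|$ on each $(\omega,a)$, and the rest of $\mu(\omega)$ on $(\omega,a^*(\omega))$. All entries of $p^\circ$, and all its obedience slacks for $a\ne b$, are at least $\gamma^2/|\mathcal A|$. Take $(1-\epsilon)p+\epsilon p^\circ$. ∎

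We prove the theorem with $7\epsilon$ in place of $\epsilon$. Apply Lemma 2 on each issue to an obedient outcome with payoffs $w$. This gives distributions $p_t$ with posteriors $\lambda_t^a$. Set
$$\beta=\frac{\epsilon r^2}{3m},\qquad R=\Big\lceil\frac{72}{\epsilon\beta^2}\Big\rceil,\qquad K=nR+\Big\lceil\log_2\frac2\beta\Big\rceil.$$
For $\mathbf a\in\mathcal A^T$, let
$$\xi_{\mathbf a}(x)=T^{-1/2}\big(e_{x_t}-\lambda_t^{a_t}\big)_{t\le T},$$
so that $\|\xi_{\mathbf a}(x)\|_2^2\le2$. Write $\mathbf a^*(x)=(a_t^*(x_t))_t$.

Call a set of $M$ states *good* if, for some $\mathbf a$:

1. the prior probabilities of its states differ by a factor of at most $2$;
2. each of its states $x$ has $|u_i(x,\mathbf a)-w_i|\le2\epsilon$ and $|u_i(x,\mathbf a^*(x))-f_i|\le\epsilon$ for all players $i$;
3. any two distinct states $x,x'$ in it have $\langle\xi_{\mathbf a}(x),\xi_{\mathbf a}(x')\rangle\le\beta$.

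**Packing.** Let $N=1+T\log_2(1/\gamma)$ and $\theta=\epsilon/(2N)$. For all $T$ above a polynomial in the stated parameters,
$$4(n+1)e^{-2\epsilon^2T}\le\theta\qquad\text{and}\qquad M^2e^{-\beta^2T/8}<\theta^2.\tag{1}$$
Take a maximal family of disjoint good sets as the cells. We claim that the uncovered states have probability at most $\epsilon$.

Suppose not. Every state has probability in $[\gamma^T,1]$. Grouping by powers of two gives a set $U$ of uncovered states that has mass at least $2\theta$ and satisfies condition 1.

Draw $(x,\mathbf a)$ from $\prod_tp_t$. Let $\mathcal E$ be the event that $x\in U$ and condition 2 holds. By Hoeffding's inequality and (1), $\Pr[\mathcal E]\ge\theta$. Fix $\mathbf a$ with $\Pr[\mathcal E\mid\mathbf a]\ge\theta$.

Given $\mathbf a$, the coordinates of $x$ are independent with laws $\lambda_t^{a_t}$. Two independent draws $x,x'$ coincide with probability at most $(1-r)^T\le e^{-\beta^2T/8}$. Their inner product in condition 3 is an average of $T$ independent mean-zero terms in $[-2,2]$. It therefore exceeds $\beta$ with probability at most $e^{-\beta^2T/8}$. Conditioning both draws on $\mathcal E$ multiplies these bounds by at most $\theta^{-2}$.

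By (1) and a union bound over pairs, $M$ independent draws conditioned on $\mathcal E$ form a good subset of $U$ with positive probability. This contradicts maximality and proves the claim. Make the uncovered states singletons.

**Payoffs on a cell.** Let $y$ be a belief on a cell with action vector $\mathbf a$, and let $y^t$ be its marginals.

If $\Phi(y)\le\beta$, condition 3 gives
$$\frac1T\sum_t\|y^t-\lambda_t^{a_t}\|_2^2=\Big\|\sum_xy(x)\xi_{\mathbf a}(x)\Big\|_2^2\le2\Phi(y)+\beta\le\frac{\epsilon r^2}m.$$
So $\|y^t-\lambda_t^{a_t}\|_1<r$ on all but at most $\epsilon T$ issues. Wherever this holds, $a_t$ is the only best response. Every player's expected payoff at $y$ is thus within $3\epsilon$ of $w_i$.

If $\Phi(y)\ge1-\beta$, some state $x$ has $y(x)\ge1-\beta$. Since $2\beta<\gamma$, the receiver plays $\mathbf a^*(x)$. Sender $i$ then gets at most $f_i+\epsilon+\beta\le w_i+3\epsilon$.

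**Equilibrium.** In the cell profile, condition 1 and Lemma 1(a) show that every belief on a cell has $\Phi\le2^{nR+1}/M\le\beta$. Payoffs are therefore within $3\epsilon$ of $w$ on each cell, and within $4\epsilon$ of $w$ overall.

A deviation changes nothing on singletons. On each cell, Lemma 1(b) shows that the final belief falls in one of the two cases above with probability at least $1-\epsilon$. Sender $i$ gets at most $w_i+4\epsilon$ there, so she gains at most $7\epsilon$. ∎

### A.3 Proof of Proposition 3

We may assume $\epsilon<1$, and we prove the claim with $5\epsilon$ in place of $\epsilon$. We design one cell, bound the gains available on it, and pack the state space with copies of it.

#### A.3.1 Constants

Mix an obedient outcome for $w$ with a little of the outcome in (A). Then apply Lemma 2 with a small parameter. This gives weights $\tau_a>0$ and full-support beliefs $\lambda_a$ with $\mathrm{BR}(\lambda_a)=\{a\}$ and $\sum_a\tau_a\lambda_a=\mu$. The payoffs are at distance less than $\epsilon$ from $w$, and each sender $i$ gets strictly more than $f_i$.

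Issues will be assigned *kinds* $j\in\mathcal A\sqcup\{1,\dots,n\}$, each with a prescribed action $a_j$. The *ordinary* kind $a\in\mathcal A$ prescribes $a$. The *guard* kind $i$ prescribes the action $a_i$ of sender $i$'s cliff.

Give each guard kind a small rational weight $\tau_i=\delta$. Adjust the $\tau_a$ and $\lambda_a$ slightly so that they are rational and $\sum_j\tau_j=1$. For any beliefs $(\bar\lambda_j)_j$, define
$$\bar\mu=\sum_j\tau_j\bar\lambda_j,\qquad\bar w_i=\sum_j\tau_ju_i(\bar\lambda_j,a_j),\qquad\bar f_i=\sum_\omega\bar\mu(\omega)u_i(\omega,a^*(\omega)).$$
Let $d_i=u_0(\cdot,a_i)-u_0(\cdot,b_i)\in[-1,1]^\Omega$. By regularity, $d_i$ takes both signs.

If $\delta$ and the adjustments are small enough, continuity gives a constant $r\in(0,1/2)$ with the following properties.

- **(R1)** Suppose $\bar\lambda_a$ is within $r$ of $\lambda_a$ for every ordinary kind, and the guard beliefs are arbitrary. Then $(1-\epsilon)\bar\mu<\mu$ entrywise, $\|\bar w-w\|_\infty<\epsilon$, and $\bar w_i>\bar f_i+r$ for every sender $i$.
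- **(R2)** Within $r$ of $\lambda_a$, the only best response is $a$. Within $r$ of $e_\omega$, it is $a^*(\omega)$.
- **(R3)** Within $2r$ of $\nu_i$, all best responses lie in $\{a_i,b_i\}$, every sender weakly prefers $a_i$ to $b_i$, and sender $i$ prefers it by more than $r$.
- **(R4)** All entries of $\nu_i$ are at least $3r$. There are states $\omega_i^\pm$ with $d_i(\omega_i^+)>r$ and $d_i(\omega_i^-)<-r$.

Define, in order,
$$\alpha=\frac{r^9}{144},\qquad k=\Big\lceil\frac{2^{m+6}}{\delta r\alpha^2}\Big\rceil,\qquad\beta=\frac{r^2}k,\qquad\kappa=\frac{\delta r\alpha}4,$$
$$R=\Big\lceil\frac{144}{\kappa\beta^2}\Big\rceil,\qquad\zeta=\frac12\min\Big\{\frac{r^3}k,\ \alpha\sqrt\beta\,4^{-R}\Big\}.$$
For each guard kind $i$, choose a rational belief $\lambda_i$ within $r$ of $\nu_i$ such that
$$\zeta<d_i\cdot\lambda_i<2\zeta.\tag{2}$$
This is possible because $d_i\cdot\nu_i=0$, and moving mass $r/2$ from $\omega_i^-$ to $\omega_i^+$ raises the product by more than $r^2>2\zeta$. All entries of $\lambda_i$ are at least $2r$.

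#### A.3.2 One cell

A *labeling* is a map $\phi:C\to\Omega$. It lists the values that one issue takes across the cell. A belief $y\in\Delta(C)$ induces the belief $\phi y=\sum_cy(c)e_{\phi(c)}$ on that issue.

Let $\mathcal Y$ be the set of beliefs reachable from the uniform belief on $C$ by $n$ tripwires. This set is invariant under translations of $C$. It has at most $(2M)^{nR}$ elements, each with $\Phi\le2^{nR}/M$.

Consider any random labeling with independent entries. Hoeffding's inequality, applied to each $y\in\mathcal Y$ and each subset of $\Omega$, gives
$$\Pr\big[\exists y\in\mathcal Y:\|\phi y-\mathbb E\,\phi y\|_1>\zeta/2\big]\le(2M)^{nR}2^m\exp\Big(-\frac{\zeta^2M}{2^{nR+3}}\Big)\le\frac\alpha2.\tag{3}$$
We fix $K$ large enough for the last inequality to hold.

Call $\phi$ *$j$-balanced* if $\|\phi y-\lambda_j\|_1\le\zeta$ for all $y\in\mathcal Y$. Let $P_j$ be the law of a labeling with independent entries distributed as $\lambda_j$. Let $Q_j$ be $P_j$ conditioned on being $j$-balanced. By (3), this event has probability at least $1-\alpha/2$.

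The law $Q_j$ is rational and translation invariant. So under $Q_j$, the entry $\phi(c)$ has a law $\bar\lambda_j$ that does not depend on $c$, and $\|\bar\lambda_j-\lambda_j\|_1\le\alpha\le r$. From now on, $\bar\mu$, $\bar w$ and $\bar f$ refer to these beliefs, and (R1) applies.

Give the pair $(j,\phi)$ weight $\tau_jQ_j(\phi)$. If the receiver takes the prescribed action on every pair, player $i$'s weighted expected payoff is $\bar w_i$ at every belief $y$. Now let the receiver best respond to $\phi y$ on each pair, breaking ties in favor of sender $i$. Write her resulting payoff as $\bar w_i+g_i(y)$, and note that $g_i\le1$.

For $y\in\mathcal Y$, the prescribed action is the only best response on every pair of positive weight. This follows from balance, (R2), (R3) and (2).

**Lemma 3.** *Let $\psi$ be a random labeling with independent entries, each taking every value with probability at least $r$. For every $y\in\Delta(C)$ and every sender $i$,*
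$$\Pr\big[d_i\cdot\psi y\le\mathbb E[d_i\cdot\psi y]-\alpha\|y\|_2\big]\ge\alpha.$$

*Proof.* Each $d_i(\psi(c))$ lies in $[-1,1]$ and, by (R4), has variance at least $r^3$. Let
$$S=\big(d_i\cdot\psi y-\mathbb E[d_i\cdot\psi y]\big)/\|y\|_2.$$
Then $r^3\le\mathbb ES^2\le1$ and $\mathbb ES^4\le7$. Hölder's inequality gives $(\mathbb ES^2)^3\le(\mathbb E|S|)^2\,\mathbb ES^4$. So the negative part of $S$ satisfies $\mathbb ES^-=\frac12\mathbb E|S|\ge r^{9/2}/6$. By the Paley–Zygmund inequality,
$$\Pr[S^-\ge r^{9/2}/12]\ge r^9/144=\alpha.$$
Finally, $r^{9/2}/12\ge\alpha$. ∎

**Lemma 4.** *For every sender $i$ and every $y\in\Delta(C)$:*

*(a) if $\Phi(y)\le\beta$, then $g_i(y)\le0$;*

*(b) if $16^{-R}\beta\le\Phi(y)\le\beta$ or $\Phi(y)\ge1-\beta$, then $g_i(y)\le-\kappa$.*

*Proof.* First suppose $\Phi(y)\ge1-\beta$, so that some $c$ has $y(c)\ge1-\beta$. Since $2\beta\le r$, the receiver plays $a^*(\phi(c))$ on every pair. By (R1),
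$$g_i(y)\le\bar f_i+\beta-\bar w_i\le-r/2\le-\kappa.$$

Now suppose $\Phi(y)\le\beta$. Call $(j,\phi)$ *far* if $\|\phi y-\lambda_j\|_1>r$, and let $\Gamma=\max_jQ_j(\text{far})$. Let $H$ be the set of $i$-balanced labelings $\psi$ with $d_i\cdot\psi y<0$.

Compared with the prescribed action, sender $i$ gains at most $1$ on a far pair. By (R2) and (R3), she gains at most $0$ on every other pair. She loses at least $r$ on each pair $(i,\psi)$ that has $\psi\in H$ and is not far. Therefore
$$g_i(y)\le\Gamma-\delta r\big(Q_i(H)-\Gamma\big)\le2\Gamma-\delta r\,P_i(H).\tag{4}$$

We next show that $\Gamma$ is much smaller than $P_i(H)$. Fix a kind $j$ and a set $B\subseteq\Omega$. Let $D$ be the set of $j$-balanced labelings $\phi$ with $(\phi y)(B)>\lambda_j(B)+r/2$, and let $q=P_j(D)$. By Chebyshev's inequality, $q\le\Phi(y)/r^2\le1/k$.

Draw $\phi_1,\dots,\phi_k$ independently from $P_j$. Given these, draw each $\psi(c)$ independently from
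$$\lambda_i+\frac rk\sum_{l=1}^k\big(\mathbf 1[\phi_l(c)\in B]-\lambda_j(B)\big)\big(e_{\omega_i^-}-e_{\omega_i^+}\big).$$
This is a distribution with all entries at least $r$. Unconditionally, $\psi$ has law $P_i$.

Condition on $\phi_l=\phi$ for a single index $l$ and some $\phi\in D$. The entries of $\psi$ remain independent, and for every belief $y'$,
$$\mathbb E[\psi y'\mid\phi_l=\phi]=\lambda_i+\frac rk\big((\phi y')(B)-\lambda_j(B)\big)\big(e_{\omega_i^-}-e_{\omega_i^+}\big).$$
This has two consequences.

- For $y'\in\mathcal Y$, the mean is within $\zeta/2$ of $\lambda_i$, because $\phi$ is $j$-balanced. By (3), $\psi$ is $i$-balanced with conditional probability at least $1-\alpha/2$.
- For $y'=y$, the product of the mean with $d_i$ is less than $2\zeta-r^3/k\le0$. By Lemma 3, $d_i\cdot\psi y<0$ with conditional probability at least $\alpha$.

Hence $\Pr[\psi\in H\mid\phi_l=\phi]\ge\alpha/2$.

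Let $Z$ count the indices $l$ with $\phi_l\in D$. Then
$$\mathbb E\big[Z\,\mathbf 1[\psi\in H]\big]\ge kq\alpha/2\qquad\text{and}\qquad\mathbb EZ^2\le kq+(kq)^2\le2kq.$$
The Cauchy–Schwarz inequality gives $P_i(H)\ge kq\alpha^2/8$.

Every far $j$-balanced labeling lies in $D$ for one of the $2^m$ sets $B$, and $Q_j\le2P_j$. So
$$\Gamma\le\frac{2^{m+4}}{k\alpha^2}P_i(H)\le\frac{\delta r}4P_i(H).$$
By (4), $g_i(y)\le-\frac{\delta r}2P_i(H)$. This proves (a).

If also $\Phi(y)\ge16^{-R}\beta$, then $\alpha\|y\|_2\ge2\zeta>d_i\cdot\lambda_i$. Applying Lemma 3 and (3) to $P_i$ gives $P_i(H)\ge\alpha/2$. Thus $g_i(y)\le-\kappa$, which completes (b). ∎

#### A.3.3 Packing

We use the following consequence of Pippenger & Spencer (1989). For every $M\ge2$ and $\epsilon>0$, there is $\eta>0$ with this property. Take an $M$-uniform regular hypergraph of positive degree on sufficiently many vertices. If the number of edges through any two distinct vertices is at most $\eta$ times the degree, then some matching covers all but an $\epsilon$ fraction of the vertices.

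Let $N$ be a common denominator of the weights $\tau_jQ_j(\phi)$, and let $\ell=\lfloor(1-\epsilon)T/N\rfloor$. Form an array with rows indexed by $C$ that has $\ell N\tau_jQ_j(\phi)$ columns equal to $\phi$ for each pair $(j,\phi)$. Each row contains the symbol $\omega$ exactly $\ell N\bar\mu(\omega)$ times.

Any two rows differ. Indeed, for a guard kind $i$ and $c\ne c'$, we have $P_i[\phi(c)\ne\phi(c')]\ge2r>\alpha/2$. So some $i$-balanced labeling separates $c$ from $c'$.

A *type class* is the set of sequences in $\Omega^T$ with given symbol counts. The prior is constant on each class. Call a class *rich* if each $\omega$ occurs more than $\ell N\bar\mu(\omega)$ times. By (R1) and the law of large numbers, the total probability of the rich classes tends to $1$.

Fix a rich class. Append constant columns to the array so that every row lies in this class. At least one column is appended for each symbol. Define a hypergraph on the class whose edges are the images of the set of rows under permutations of the $T$ coordinates. It is $M$-uniform and vertex transitive, hence regular. A uniform permutation gives a uniform edge.

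Condition on the permutation sending row $c$ to a sequence $x$. The image of another row $c'$ is then uniform on an orbit of the stabilizer of $x$. For some $\omega\ne\omega'$, the two rows read $(\omega,\omega')$ in at least $\ell$ columns, and they read $(\omega,\omega)$ in an appended column. Swapping that column with each of the former shows that the orbit has at least $\ell$ elements.

So at most a fraction $M/\ell$ of the edges through $x$ contain any other given vertex. This fraction tends to $0$ as $T\to\infty$, uniformly over rich classes.

For large $T$, the matching theorem therefore gives disjoint edges of total probability at least $1-2\epsilon$. Take these as the cells, and make all other states singletons. Identify each cell with $C$ through a permutation that produces it.

#### A.3.4 Equilibrium

On each cell the prior is uniform, and the appended issues are known once the cell is announced. In the cell profile, the receiver's belief lies in $\mathcal Y$. The other $\ell N\ge(1-2\epsilon)T$ issues therefore yield average expected payoffs of exactly $\bar w$. By (R1), overall payoffs are within $5\epsilon$ of $w$.

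A deviation changes nothing on singletons or on appended issues. On a cell, define $y_0$ and the final belief $Y$ as in Section 3.1. It suffices to show that $\mathbb E[g_i(Y)\mid y_0]\le0$ for every $y_0$.

- If $\Phi(y_0)\le4^{-R}\beta$, then $\Phi(Y)\le\beta$ always, by Lemma 1(a). Lemma 4(a) applies.
- Otherwise $\Phi(Y)\ge16^{-R}\beta$ always. By Lemmas 1(b) and 4(b), $g_i(Y)\le-\kappa$ except with probability at most $\kappa/2$. So the expectation is at most $\kappa/2-\kappa(1-\kappa/2)\le0$.

The cell profile is thus a Nash equilibrium under every tie-breaking rule.

Finally, suppose that all preferences at the cliffs are strict. Choose $r$ so that they are strict throughout (R3). The argument used the utilities only through their range $(0,1)$, properties (R1)–(R4), and (2). These are now finitely many strict inequalities on compact sets. They remain true, with the same constants and the same profile, after any small enough change in the utilities. The equilibrium is therefore robust. ∎

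### A.4 Proof of Theorem 2

**Lemma 5.** *Let $G$ be nondegenerate, and let $\emptyset\ne B\subseteq\mathrm{BR}(\lambda)$. There are full-support beliefs arbitrarily close to $\lambda$ whose set of best responses is exactly $B$. In particular, $G$ is $\gamma$-regular for some $\gamma>0$.*

*Proof.* The polyhedron
$$\{(\lambda,z):\lambda\in\Delta(\Omega),\ z\ge u_0(\lambda,a)\text{ for all }a\}$$
has dimension $m$ and contains no line. By nondegeneracy, at most $m$ of its inequalities are tight at any point. So the inequalities tight at a vertex are linearly independent. Every nonempty face contains a vertex, so the same holds at every point. We can therefore move slightly from $(\lambda,\max_au_0(\lambda,a))$ so that exactly the inequalities for $B$ remain tight.

For regularity, take $B=\{a\}$ for each action $a$, and note that $|\mathrm{BR}(e_\omega)|=1$. ∎

**Part (a).** By (B) and Lemma 5, all senders share a cliff at which their preferences are strict. Apply Proposition 3 with accuracy $\epsilon/2$ to each point of a finite $\epsilon/2$-net of $\mathcal F$. Hausdorff convergence follows because all Nash equilibrium payoffs lie in $\mathcal F$, by the converse in Theorem 1.

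**Part (b).** Suppose that $G^T$ has a robust equilibrium, with radius $\eta$, that is not fully revealing. We derive (A) and (B).

For (A), give every sender a bonus of $\eta$ whenever $a=a^*(\omega)$. Sender $i$ can now secure $f_i+\eta$ by announcing the state. In equilibrium the receiver errs with positive probability, so her expected bonus is less than $\eta$. Her payoff without the bonus therefore exceeds $f_i$. Averaging the induced outcome over issues gives (A).

For (B), add a constant $\rho_a$ to the receiver's utility for each action $a$. Take $\rho\in\mathbb R^{\mathcal A}$ small enough that $\|\rho\|_\infty\le\eta$ and $a^*$ is unchanged. For almost every such $\rho$, the receiver has a unique best response $a_{s,t}$ on each issue $t$ after each joint signal $s$ of positive probability.

Since the profile is not fully revealing, there are $s_0,t_0,\omega_0$ with $\Pr[s_0,\,x_{t_0}=\omega_0]>0$ and $a_{s_0,t_0}\ne a^*(\omega_0)$. We raise the weight of the event $x_{t_0}=\omega_0$. For $\theta\ge0$, let
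$$z_{s,t}^\theta(\omega)=\Pr[s,\,x_t=\omega]+\theta\Pr[s,\,x_t=\omega,\,x_{t_0}=\omega_0],$$
and let $\lambda_{s,t}^\theta$ be its normalization.

As $\theta\to\infty$, the belief $\lambda_{s_0,t_0}^\theta$ tends to $e_{\omega_0}$. So there is a least $\theta^*>0$ at which some $\lambda_{s,t}^{\theta^*}$ has a best response $b\ne a_{s,t}$. Call any such pair $(a_{s,t},b)$ a *first switch*.

We claim that, for almost every $\rho$, all first switches are the same ordered pair. For a first switch $(a,b)$, let
$$h(\theta)=u_0(\lambda_{s,t}^\theta,b)-u_0(\lambda_{s,t}^\theta,a).$$
This is a ratio of affine functions, with $h(0)<\rho_a-\rho_b=h(\theta^*)$. So $h$ is strictly increasing. It belongs to a finite family of functions that does not depend on $\rho$.

A different first switch $(a',b')$, with function $\tilde h$, would give
$$h^{-1}(\rho_a-\rho_b)=\tilde h^{-1}(\rho_{a'}-\rho_{b'}).$$
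If $\{a,b\}\ne\{a',b'\}$, this makes one of two linearly independent functionals of $\rho$ a function of the other. If $(a',b')=(b,a)$, monotonicity leaves at most one value of $\rho_a-\rho_b$. In both cases $\rho$ lies in a null set, which proves the claim.

Let $(a,b)$ be the first switch, and let $I$ be the set of pairs $(s,t)$ where it occurs. For $\theta$ slightly above $\theta^*$, the unique best response is $b$ on $I$ and $a_{s,t}$ elsewhere.

Now also give every sender a bonus of $\eta$ for action $b$. Let sender $i$ append to her signal a conditionally independent bit that equals $1$ with probability $\xi(1+\theta\mathbf 1[x_{t_0}=\omega_0])$. For small $\xi>0$, the value $0$ changes no action. The value $1$ changes $a$ to $b$ exactly on $I$. By robustness, this deviation is unprofitable:
$$\sum_{(s,t)\in I}\sum_\omega z_{s,t}^\theta(\omega)\big(u_i(\omega,b)+\eta-u_i(\omega,a)\big)\le0.$$

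Let $\theta\downarrow\theta^*$, and let $\nu$ be the normalization of $\sum_Iz_{s,t}^{\theta^*}$. Both $a$ and $b$ are optimal at $\nu$ for the perturbed receiver, since they are optimal at each summand. Moreover,
$$u_i(\nu,a)\ge u_i(\nu,b)+\eta\qquad\text{for every sender }i.\tag{5}$$
Let $\rho\to0$ along a sequence on which $(a,b)$ is constant and $\nu$ converges. The limit satisfies (B). ∎

**The example of Section 4 with $T=1$.** Suppose that a robust equilibrium has an interior posterior, and perturb the receiver as above. If some interior posterior induces low or middle, take $\omega_0=1$. The first switch is then to a higher action, which sender 1 prefers. Otherwise every interior posterior induces high, and we take $\omega_0=0$. The first switch is then from high to middle, which sender 2 prefers. Both cases contradict (5), so every robust equilibrium is fully revealing.
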